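# Greedy exploration is polynomially slower than random exploration in Boolean reservoir learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Photonic reservoirs with Boolean readout weights are trained by flipping one weight per epoch and keeping the flip if the error drops. The weight is drawn either uniformly or by a "greedy" rule that favours weights left untested for a long time. In experiments the greedy rule is about twice as fast, and both rules appear to scale linearly with the number $N$ of neurons. We ask whether this survives when the neurons share a common mode, as non-negative intensities do, and we answer the question for a random reservoir with a planted readout. Above a contrast threshold, uniform exploration recovers the readout in order $N\log N$ epochs, with an explicit constant. Greedy exploration needs order $N^{3/2}$ epochs if the target and the initial mask have the same density, and the rescaled learning time converges in law to the range of a Brownian motion. If the densities differ, it needs order $N^2$ epochs and stalls on a plateau whose height we compute. Reshuffling the order at every sweep is faster than both rules.

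## 1 Introduction

The internal state of a hardware neural network is expensive to measure, so learning rules that use only the output error are attractive. In the photonic reservoir of Bueno et al. [3], the readout is an array of micro-mirrors, each on or off, and training is a Boolean Coordinate Descent (CD). Every epoch is a physical experiment. The order in which the mirrors are tested therefore has a direct cost.

Two orders are compared in [1,2]. *Markovian* exploration draws a mirror uniformly. *Greedy* exploration multiplies the time since each mirror's last test by a fresh uniform number and takes the largest product. Andreoli, Chrétien, Porte and Brunner [1] report nearly linear learning times for both, with the greedy rule about twice as fast; see also [4]. They argue that exponential convergence and linear scaling are general properties of Boolean CD.

Their scaling law is evaluated for uniform selection and a state matrix with centred entries. The entries of that matrix are intensities, however, so every flip also shifts the mean output. This suggests a question: *is the greedy rule still an acceleration once this common mode is taken into account?*

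We show that it is polynomially slower, although both rules reach the same optimum. Errors of opposite signs have to be corrected in near alternation. The greedy rule retains its initial order for a number of sweeps proportional to $N$, and the surviving errors separate by sign along that order.

## 2 Boolean evolutionary learning

Let $\mathcal E$ be the $T\times N$ matrix of neuron states and $\mathcal T\in\mathbb R^T$ the target. A mask $W\in\{0,1\}^N$ has training error
$$\Phi(W)=\tfrac1T\|\mathcal T-\mathcal EW\|_2^2 .$$

### 2.1 The learning algorithm

The initial mask $W(0)$ is uniform. Epoch $t=1,2,\dots$ has three parts.

**I. Mutation.** One weight is selected, or *visited*, and flipped. We consider three selectors.

- *Markovian.* The weight is uniform and independent of the past.
- *Greedy* [1, Sect. 2.1]. Weight $u$ has an *age* $a_u=NW^{\rm bias}_u$. Fresh uniform variables $U_u\in[0,1]$ are drawn, and the weight with the largest *score* $U_ua_u$ is selected. Its age is reset to $0$, and all other ages increase by $1$. The initial biases are random in [1]; we take them independent and uniform on $[0,1]$.
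- *Reshuffled.* Each sweep of $N$ epochs follows a fresh uniform permutation.

**II. Error and reward.** The flip is rewarded if it strictly lowers $\Phi$.

**III. Descent action.** An unrewarded flip is undone.

The *learning time* $K$ is the epoch of the last accepted flip.

### 2.2 A reservoir with a common mode

We take
$$\mathcal E_{nu}=\zeta_n+X_{nu},\qquad \mathcal T=\mathcal EW^*+\varepsilon .$$
Each of the families $(\zeta_n)$, $(X_{nu})$ and $(\varepsilon_n)$ is i.i.d., with a fixed law that has a finite 16th moment. We assume $\mathbb EX=\mathbb E\varepsilon=0$, $\mathbb EX^2=\sigma^2>0$ and $\mathbb E\zeta^2=\mu^2>0$. The entries of $W^*$ are i.i.d. Bernoulli$(p)$ with $0<p<1$, and we put $q=\min(p,1-p)$. All these sources of randomness, the initial mask and the selector are independent.

A constant $\zeta_n=\mu$ gives i.i.d. intensities of mean $\mu$. A centred $\zeta_n$ describes centred neurons that share a drive. We call $c=\sigma/\mu$ the *contrast*. We assume that $c^2$ is not an odd integer, and define the integer $m\ge0$ by
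$$2m-1<c^2<2m+1 .$$
For example, squared real Gaussian fields have $c^2=2$ and $m=1$.

## 3 Coordinate Descent methods and the order of updates

The closest work concerns real variables. Sun and Ye [5] proved that exactly cyclic CD can be slower than random CD by a factor of order $N^2$. Their Hessian has constant off-diagonal entries, as does our mean Hessian. They also observed numerically that non-centred random data slow down the cyclic order. Lee and Wright [6] showed that reshuffling cures this example, and Li and Sun [7] proved that reshuffling matches the worst-case complexity of random CD on smooth strongly convex functions. The idea that a common mode penalises a fixed order is thus due to [5].

These results do not cover the present algorithm. Boolean descent has no iteration matrix, and the greedy rule is a random process that rearranges its order in every sweep. It is noted in [2] that the rule rarely repeats a weight within $N$ epochs. We know of no earlier rigorous analysis of it. For Boolean least squares, Papailiopoulos [8] proves exact recovery by bit flips, but with a centred Gaussian matrix, a warm start and steepest descent.

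We borrow several tools. The carrier below resembles that of the box-ball system [9], whose random configurations are studied through random walks in [10]. That conservative monotone maps contract the $\ell^1$ distance is the principle of Crandall and Tartar [11]. Our tokens are second-class particles [12], and Lemma 3 is a path coupling [13].

## 4 Analysis of the algorithm

Put $e=W-W^*\in\{-1,0,1\}^N$. A weight with $e_u\ne0$ is an *error* of *charge* $e_u$. Let
$$S=\sum_ue_u,\qquad D=\sum_u|e_u| .$$
The mean of $\Phi(W)$ over the data, that is, the test error, is
$$\bar\Phi(W)=\mu^2S^2+\sigma^2D+\mathbb E\varepsilon^2 .$$

"With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. An event holds "with overwhelming probability" (w.o.p.) if its complement has negligible probability.

### 4.1 The reduced algorithm

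Changing one weight by $s=\pm1$ changes $\bar\Phi$ by
$$\mu^2(1+2sS\pm c^2),\tag{1}$$
with the plus sign if an error is created and the minus sign if one is repaired. Let $t_0$ be the first time at which $|S|\le m$. By (1), descent on $\bar\Phi$ has two stages.

1. Up to $t_0$, a flip is accepted exactly when it reduces $|S|$.
2. After $t_0$, a flip is accepted exactly when it repairs an error and keeps $|S|\le m$.

If $m\ge1$, the only local minimiser of $\bar\Phi$ is $W^*$. Indeed, in the second stage any error can be repaired when $S=0$, and otherwise an error with the sign of $S$ exists and can be repaired.

**Lemma 1.** *There is a constant $A_0$, depending only on the laws of $\zeta,X,\varepsilon$, such that the following holds when $T\ge A_0N\log N$. For each selector, w.h.p. the descents on $\Phi$ and on $\bar\Phi$ coincide at all times.*

### 4.2 Main results

**Theorem 1.** *Let $T\ge A_0N\log N$. If $c>1$, each of the three selectors w.h.p. ends at $W^*$, and (a)–(c) hold.*

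**(a)** *In probability,*
$$\frac{K}{N\log N}\to1+\frac1{2m}\quad\text{(Markovian)},\qquad \frac{K}{N\log N}\to\frac1{\log(2m+1)}\quad\text{(reshuffled)}.$$
*For both selectors, $D(t)/N\to0$ in probability whenever $t/N\to\infty$.*

**(b)** *For the greedy selector and $p=1/2$,*
$$\frac K{N^{3/2}}\ \longrightarrow\ \frac{\max_{[0,1]}B-\min_{[0,1]}B}{2\sqrt2\,m}\qquad\text{in law},$$
*where $B$ is a standard Brownian motion.*

**(c)** *For the greedy selector and $p\ne1/2$, the ratio $K/N^2$ is bounded away from $0$ and $\infty$ in probability. For every sequence $t=t_N$ with $N\log^3N\le t=o(N^2)$,*
$$D(t)/N\to2q(1-2q)\qquad\text{in probability}.$$

**(d)** *If instead $c<1$, then for each selector $K/N$ is bounded in probability, and w.h.p. $D(K)\ge(q-o(1))N$.*

Parts (b) and (c) rest on a description of the greedy selector that does not depend on the task. Define the *return time* $\tau_t$ by requiring that the weight visited at epoch $t$ is next visited at epoch $t+\tau_t$. Let $H=\lceil\sqrt N\log^2N\rceil$. Call a state of the selector *good* if its ages are distinct integers in $[0,N+H]$ and include $0,1,\dots,N-H$.

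**Theorem 2.** *W.h.p. the state of the greedy selector is good at all times $2N\le t\le N^3$. There is a law $\mathcal L_N$ on $[N-H,N+H]$ such that, given any good state at time $t$, the law of $\tau_t$ is at negligible total variation distance from $\mathcal L_N$. The mean of $\mathcal L_N$ is $N$ up to a negligible error, and its variance is $O(N)$.*

All proofs are in the Appendix.

## 5 Discussion

Place the weights on a circle in order of initial age. By Theorem 2, the greedy selector travels around this circle, and $k$ sweeps displace a typical weight by $O(\sqrt{Nk}+H)$. Since $|S|\le m$, one pass removes a net charge of at most $2m$ from an arc. For $p=1/2$ the largest charge of an arc is the range of a random walk, so order $\sqrt N$ sweeps are needed. For $p\ne1/2$ the first stage corrects the mean output using only the beginning of the circle, which leaves a charge of order $N$ there.

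The plateau can be high. Take i.i.d. intensities and $p=1/4$. The test error on the plateau is then $(1+o(1))\sigma^2N/4$, which is also the variance of the target. With any budget of $o(N^2)$ epochs, the greedy readout predicts asymptotically no better than a constant. The Markovian readout has vanishing normalised error as soon as $t/N\to\infty$.

In this model, the exponential convergence on the time scale $N$ proposed in [1] holds for Markovian exploration, by (3) below, and fails for greedy exploration. Reshuffling beats Markovian exploration by the factor $(1+\frac1{2m})\log(2m+1)$, which is about $1.65$ for $m=1$ and $2.01$ for $m=2$.

These results do not contradict the measurements. The experiment in [2] has $T<N$, correlated samples and a normalised output. Our theorem also leaves out the critical contrasts, including the value $c=1$ of exponentially distributed intensities, and does not identify a limit for $K/N^2$ in (c).

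## 6 Conclusion

On a reservoir with a common mode, the order of exploration alone can raise the cost of Boolean learning from $N\log N$ to $N^{3/2}$ or $N^2$ epochs. Avoiding repeated tests within a sweep helps, while carrying the order over to the next sweep is costly. Drawing a new permutation for each sweep keeps the benefit, removes the cost and needs no extra measurement.

## Appendix: Proofs

### A. Proof of Lemma 1

Condition on $W^*$, $W(0)$ and the sequence of visits, which are independent of the data. The descent on $\bar\Phi$ accepts at most $N$ flips in each stage, so it passes through at most $2N+1$ masks.

Fix one of these masks and a weight $u$. The change of $\Phi$ under the flip is the average over $n$ of the i.i.d. variables
$$\mathcal E_{nu}^2+2s\,\mathcal E_{nu}\Big(\zeta_nS+\sum_ve_vX_{nv}-\varepsilon_n\Big).$$
Their mean is (1). Its absolute value is at least a constant times $1+|S|$, because $c^2$ is not an odd integer. By the Hölder and Marcinkiewicz–Zygmund inequalities, their $L^8$ norm is $O(|S|+\sqrt N)$.

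A wrong decision therefore requires a sum of $T$ i.i.d. centred variables, with eighth moment at most $1$, to reach $x=\delta T/\sqrt N$ in absolute value, for a constant $\delta>0$. The Fuk–Nagaev inequality [14] bounds this probability by $a_1Tx^{-8}+2e^{-a_2x^2/T}$, with absolute constants $a_1,a_2>0$. For large $A_0$ this is $O(N^{-3})$. A union bound over the $O(N^2)$ pairs completes the proof. ∎

From now on we study the descent on $\bar\Phi$. Complementing both masks changes $e$ into $-e$ and preserves its rules.

### B. Proof of Theorem 2

Let $\mathcal F_t$ be the history up to time $t$, including the masks and any auxiliary randomness independent of the selector. Let $M_t$ be the winning score at epoch $t$. Given the ages, its distribution function is $F(x)=\prod_u\min(1,x/a_u)$, and
$$\mathbb P(u\text{ wins},\ M_t\in dx)=\mathbf 1_{\{x<a_u\}}F(x)\,dx/x .\tag{2}$$
Thus, given $M_t$, the winner is uniform among the weights older than $M_t$.

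Call a state *$b$-regular* if its $r$-th smallest age is within $b$ of $r$ for every $r$.

**Lemma 2.** *Start from a $b$-regular state with $\sqrt N\le b\le N^{0.6}$. For large $N$, all $t$ and all $s\ge0$, with $s$ an integer in (ii):*

(i) $\mathbb P(M_t\le N-b-s\mid\mathcal F_{t-1})\le e^{-s^2/(4N)}$;

(ii) $\mathbb E\,\#\{u:a_u(t)>N+b+s\}\le10b\,e^{-s/(20b)}+N(s+1)e^{-b}$.

*Proof.* (i) An epoch deletes one age, increases the others by $1$ and inserts $0$. So the $r$-th smallest age stays at least $r-b$. For $s<N-b$, at least $s/2$ ages are therefore at least $N-b-s/2$. Each gives a score at most $N-b-s$ with probability at most $1-s/(2N)$, independently. The case $s\ge N-b$ is trivial.

(ii) Put $x=N-3b$, and let $n_t$ count the ages that are at least $x$ at time $t$. We first show that $\mathbb P(n_t>10b)\le e^{-b}$.

Say that each visit ends one *life* and begins another, and that the initial life of $u$ began at time $-a_u(0)$. By regularity, at least $x-b-1$ lives begin in $(t-x,t]$. If one of them ends at epoch $t-j$, then $M_{t-j}\le x-j$. By (i), the number $Z$ of $j\ge0$ satisfying this inequality has
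$$\mathbb Ee^Z\le\exp\Big((e-1)\sum_{j\ge0}e^{-j^2/(4N)}\Big)\le e^{4b}.$$
So $Z\le5b$ with probability at least $1-e^{-b}$, and then $n_t\le N-(x-b-1)+5b\le10b$.

The count in (ii) is zero if $t\le s$. Otherwise consider the weights older than $N+b$ at time $t-s$, and let $r_j$ be the number of them not yet revisited at time $j$. They are the $r_j$ oldest weights, and the count in (ii) is $r_t$. By (i), $M_{j+1}>x$ with conditional probability at least $1/2$. If also $n_j\le10b$, then by (2) one of these weights wins with probability at least $r_j/(10b)$. Hence
$$\mathbb Er_{j+1}\le\Big(1-\frac1{20b}\Big)\mathbb Er_j+Ne^{-b},\qquad \mathbb Er_{t-s}\le10b+Ne^{-b},$$
and (ii) follows. ∎

By the Dvoretzky–Kiefer–Wolfowitz inequality, the initial state is $\beta\sqrt N$-regular with probability at least $1-2e^{-2\beta^2}$. For the greedy selector we henceforth fix $\beta\ge1$ and condition on such a state. Letting $\beta\to\infty$ after $N\to\infty$ removes the conditioning.

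Lemma 2 shows that w.o.p.
$$M_t>N-H\quad\text{and}\quad\max_ua_u(t)<N+H\qquad\text{for all }t\le N^3.\tag{$\star$}$$
On this event and within this horizon, return times lie in $[N-H,N+H]$, any $2N$ consecutive epochs visit every weight, and the state is good from time $2N$ on.

**Lemma 3.** *The laws of the return time of the weight of age $0$, started from any two good states, are at negligible total variation distance.*

*Proof.* View states as sets of ages. Two good states are joined by at most $N$ single replacements through good states. So it suffices to treat $\Gamma\cup\{x\}$ and $\Gamma\cup\{y\}$ with $x<y$.

Use the same uniform variables on $\Gamma$, and one common variable $U$ for $x$ and $y$. Let $M$ be the best score in $\Gamma$, attained by the age $z$. There are three cases.

- If $Ux>M$, the two states merge.
- If $Uy<M$, both delete $z$.
- Otherwise the first deletes $z$ and the second deletes $y$. The two discrepancies are now $x$ and $z$, and we say that $y$ *jumps* to $z$.

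In the last two cases $\Gamma$ loses $z$, all ages increase by $1$, and $0$ joins $\Gamma$. We repeat the construction until the states merge, and afterwards run them together.

Let $H'=\lceil H\log^2N\rceil$. Declare *failure* if, before merging, $M\le N-H'$ or some age reaches $N+H'$. Failure within $N$ epochs has negligible probability. For the ages this follows from Lemma 2(ii), since good states are $H$-regular. For $M$, the proof of Lemma 2(i) applies because $\Gamma$ consists of $N-1$ distinct non-negative integers. Until failure, both discrepancies lie in $(N-H',N+H')$.

Let $F_\Gamma$ be the current distribution function of $M$, and put $G(a)=\int_0^aF_\Gamma=\mathbb E(a-M)_+$. The probability of merging in the next epoch is $G(x)/x\ge G(x)/(2N)$. The updated set $\Gamma'$ satisfies $F_{\Gamma'}(v+1)\ge F_\Gamma(v)$ for $v>0$. So the value of $G$ at a discrepancy can decrease only when that discrepancy jumps.

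Put $g=N^2/(48H'^3)$, and call a jump *bad* if $M>N-H'$ and $G(z)<g$. A bad jump requires $U>1-2H'/N$, and $U$ is independent of $(M,z)$. By (2), each of the at most $2H'$ candidates $a$ has $\mathbb P(z=a,\ M>N-H')\le2G(a)/N$. So a bad jump has probability at most $8H'^2g/N^2$ per epoch, and at most $1/2$ over a block of $3H'$ epochs.

Given the state at the start of a block, let $\pi$ be the probability that the block passes without merging or failure. After $2H'$ such epochs both discrepancies have jumped. Hence, before each of the last $H'$ epochs, with probability at least $\pi-1/2$ the construction is still running and both discrepancies have $G\ge g$. Summing the probabilities of merging at these epochs gives
$$1-\pi\ge\eta\,(\pi-\tfrac12),\qquad\eta=\frac{H'g}{2N}\asymp\log^{-8}N .$$
Thus $\pi\le1-\eta/4$. The first $N/2$ epochs contain order $\sqrt N/\log^4N$ blocks, so w.o.p. the states merge by time $N/2$. W.o.p. the weight of initial age $0$ has not been visited by then, so its two return times agree. ∎

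To finish the proof of Theorem 2, run the selector from the ages $\{0,\dots,N-1\}$. Let $\mathcal L_N$ be the law of the return time $\tau_0$ of the weight of age $0$, conditioned on $|\tau_0-N|\le H$. On $(\star)$ this run is good from the start. By Lemma 3, each $\tau_j$ with $j\le2N$ therefore has law $\mathcal L_N$ up to a negligible error. We omit such errors in the rest of this paragraph and the next, and we put $t=2N$.

The age $a\le 2N$ is present at time $t$ exactly when $\tau_{t-a}>a$. Summing over $a$ gives $\sum_{a\ge0}\mathcal L_N(\tau>a)=N$, which is the claim about the mean. By Lemma 2(ii),
$$\sum_{a>N+\sqrt N+s}\mathcal L_N(\tau>a)\le10\sqrt N\,e^{-s/(20\sqrt N)} .$$
Summing over $0\le s\le H$ gives $\int(\tau-N)_+^2\,d\mathcal L_N=O(N)$. Finally, the events $\{\tau_{t-a}=a\}$ are disjoint, and each implies $M_t\le a$. Lemma 2(i) then gives $\mathcal L_N(\tau\le N-\sqrt N-s)\le e^{-s^2/(4N)}$, so $\int(N-\tau)_+^2\,d\mathcal L_N=O(N)$. ∎

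### C. Proof of Theorem 1(a) and (d)

**The first stage.** While $S>m$, every visited weight is set to $0$, and $W$ has more ones than $W^*$. The case $S<-m$ is symmetric. So $t_0\le N$ for the reshuffled selector, and $t_0\le2N$ for the greedy selector on $(\star)$. W.h.p. $W^*$ has at least $qN/2$ ones and at least $qN/2$ zeros. Each Markovian epoch of the first stage then reduces $|S|$ with probability at least $q/2$, so $t_0/N$ is bounded in probability.

The first stage leaves untouched all initial errors of one sign, and w.h.p. there are at least $(q/2-o(1))N$ of these. Since $|S(t_0)|\le m$, we get $D(t_0)\ge(q-o(1))N$. If $m=0$, no flip is accepted after $t_0$, which proves (d).

From now on $m\ge1$. Put $\theta=1/(2m+1)$, $\gamma=1-\theta$ and $Y=D+\theta S^2$. In the second stage, a visit to an error of charge $\epsilon$ changes $Y$ by exactly
$$-\gamma-2\theta S\epsilon .$$
This includes rejected flips, for which $S\epsilon=-m$ and the expression vanishes.

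**Markovian selector.** The conditional drift of $Y$ is $-(\gamma D+2\theta S^2)/N$. It lies between $-(\gamma Y+m)/N$ and $-\gamma Y/N$. Hence
$$\mathbb E\,D(t_0+t)\le(N+m)\,e^{-\gamma t/N}.\tag{3}$$
This gives the claim about $D(t)$, and $K\le(1/\gamma+o(1))N\log N$ w.h.p.

For the lower bound, stop the process when $Y<\log N$. Until then, $\log Y$ changes with probability at most $Y/N$, and by $O(1/Y)$. Its increments thus have conditional mean $-(\gamma+O(1/\log N))/N$ and conditional variance $O(1/(N\log N))$. Over $(1-\delta)N\log N/\gamma$ epochs the martingale part has variance $O(1)$. Since $\log Y(t_0)=\log N-O(1)$, Doob's inequality shows that w.h.p. $\log Y$ stays above $\frac\delta2\log N$ during these epochs. This proves the limit, as $1/\gamma=1+1/(2m)$.

**Reshuffled selector.** A sweep of the second stage meets its $D\ge1$ errors in uniform order. Suppose $r$ of them remain to be met, with total charge $Q_r$. The next charge has conditional mean $Q_r/r$, and sampling without replacement gives $\mathbb E|Q_r|\le m+\sqrt r$. Splitting $\sum S\epsilon$ into a martingale and its compensator gives $\mathbb E|\sum S\epsilon|=O(\sqrt D)$. So the number $D'$ of errors after the sweep satisfies $\mathbb E|D'-\theta D|=O(\sqrt D)$.

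By Markov's inequality, $D'=\theta D(1+O(D^{-1/4}))$ with probability $1-O(D^{-1/4})$. Iterate this until $D<\sqrt{\log N}$. Along a successful run $D$ decreases geometrically, so the relative errors and the failure probabilities both sum to $o(1)$. Thus $j$ sweeps in this range multiply $D$ by $(1+o(1))\theta^j$, and the range lasts $(1+o(1))\log N/\log(2m+1)$ sweeps. Each further sweep repairs at least one error until none is left. Both claims follow. ∎

### D. Three lemmas on the greedy descent

Label the weights $1,\dots,N$ by decreasing initial age, and regard the labels as points of the circle $\mathbb Z/N\mathbb Z$. This labelling is independent of the masks. The *phase* of epoch $t$ is $t\bmod N$. On $(\star)$, the first visit of $u$ occurs within $2H$ of time $u$.

An *itinerary* is a sequence of stopping times $s_1,s_2,\dots$, possibly infinite, with $s_{j+1}\ge s_j+\tau_{s_j}$. Its *lag* is
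$$Z_n=\sum_{j\le n,\ s_j\le N^2}(\tau_{s_j}-N).$$

**Lemma 4.** *Uniformly over itineraries and $n\le N$, w.o.p. $\max_{j\le n}|Z_j|=O(H\sqrt n\log N)$. Moreover, $\mathbb P(\max_{j\le n}|Z_j|>4H+y)=O(nN/y^2)$ up to a negligible term.*

*Proof.* On $(\star)$, at most three of the $s_j$ are smaller than $2N$, and they contribute at most $3H$. The other terms then equal
$$\xi_j=(\tau_{s_j}-N)\,\mathbf 1\{2N\le s_j\le N^2,\ \text{the state at }s_j\text{ is good},\ |\tau_{s_j}-N|\le H\}.$$
The variable $\xi_j$ is $\mathcal F_{s_{j+1}}$-measurable and bounded by $H$. By Theorem 2 and the strong Markov property, given $\mathcal F_{s_j}$ it has negligible mean and second moment $O(N)$. The inequalities of Azuma and Doob give the two claims. ∎

Put $\ell=\lceil N^{4/5}\rceil$ and $t_*=N^{1.55}$. Up to time $2t_*$, the lag of an itinerary is w.o.p. $o(\ell)$. The visits of one weight form an itinerary. So w.o.p., up to that time and for all $u$ and $j\ge0$,
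$$\text{visit number }j+1\text{ of weight }u\text{ occurs within }\ell\text{ of time }u+jN.\tag{4}$$

**The carrier dynamics.** A state consists of $e\in\{-1,0,1\}^N$ and an integer *load* $C\in[-m,m]$. A visit to $u$ computes $y=C+e_u$ and sets
$$C\leftarrow\max(-m,\min(m,y)),\qquad\text{then}\qquad e_u\leftarrow y-C .$$
With $C=-S$, this is the second stage of the descent. We also run it from other initial states, always with the same visits. We write $f[J]=\sum_{u\in J}f_u$. Since $C$ gains exactly the charge that is repaired,
$$\text{the net charge repaired in any time interval is at most }2m\text{ in absolute value.}\tag{5}$$

Both outputs are odd non-decreasing functions of $y$, and they sum to $y$. So the dynamics is odd, preserves order and conserves $C+\sum_ue_u$.

Given two copies $(e,C)$ and $(e',C')$, place $(e_u-e'_u)_+$ *tokens* on $u$ and $(C-C')_+\le2m$ tokens on the carrier. After a visit to $u$, these two places hold $(y-y')_+$ tokens in total, which is no more than before. We may therefore follow individual tokens, redistributing them by a fixed rule and discarding any surplus. In particular, the $\ell^1$ distance between two copies never increases.

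For an arc $J$, let $J^-$ be $J$ with $4\ell$ labels removed at each end.

**Lemma 5.** *Let two adapted copies run from a stopping time $s$, with $e(s)\le e'(s)$ on an arc $J$. Then w.o.p., for all $s\le t\le t_*$,*
$$\sum_{u\in J^-}(e_u(t)-e'_u(t))_+\le12m\,(t/N+1).$$

*Proof.* At most $2m$ tokens start on the carrier. Write $J=[x,y]$. Every other token starts on a label $u$ that we may represent in $(y-N,x)$.

A token is *handled* at an epoch if it is on the carrier or on the visited weight. If it survives a handling at epoch $t'$, it either *rides* the carrier and is handled at $t'+1$, or *rests* and is next handled at $t'+\tau_{t'}$. Its resting epochs form an itinerary. Apply (4) to its first handling and Lemma 4 to this itinerary. W.o.p., for all tokens, each handling has phase within $2\ell$ of $u+r$, where $r$ is the number of earlier rides.

Suppose the token lies on $v\in J^-$ at time $t$. Its last handling was a visit to $v$, so by (4) we had $u+r\in[x+\ell,y-\ell]+N\mathbb Z$ at that epoch. Since $u>y-N$, this forces $u+r\ge x+\ell$. The token has therefore made $\ell$ rides with $u+r\in[x,x+\ell)$, all at phases in $[x-2\ell,x+3\ell)$.

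Up to time $t$ there are at most $5\ell(t/N+1)$ epochs with these phases, and each offers at most $2m$ rides. So there are at most $10m(t/N+1)$ such tokens. ∎

**Lemma 6.** *Start the carrier dynamics at time $0$ with $C=0$. Suppose the charges are independent, symmetric and independent of the selector, and that at most $n$ of them are not identically zero. For $2\le k\le N$, w.o.p.*
$$D(kN)=O\big(n\log^2N/k+\sqrt n\log N\big).$$

*Proof.* Condition on a run of the selector satisfying $(\star)$, and divide time into blocks of $2N$ epochs. Fix a block. Let $e$ be the configuration at its start, with $D$ errors, and let $R$ be the number of repairs during the block. Order the weights by their first visit in the block.

Consider two consecutive errors in this order with opposite signs, first visited at $s<s'$. Suppose the first is positive; the other case is symmetric. After epoch $s$ we have $C>-m$. So either a repair occurs in $(s,s')$, or the second error is repaired at $s'$. Hence there are at most $R$ sign changes, and the order splits into at most $R+1$ intervals, each containing errors of one sign only.

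Each interval is a disjoint union of dyadic intervals, at most two of each of the $\Lambda=1+\lfloor\log_2N\rfloor$ sizes. By Cauchy–Schwarz,
$$D\le\sqrt{2(R+1)}\,\sum_{i<\Lambda}V_i,\qquad V_i^2=\sum_{I\text{ dyadic},\ |I|=2^i}e[I]^2 .$$
By oddness, each $e[I]$ has mean zero. Resampling one initial charge changes $e$ by at most $2$ in $\ell^1$. The Efron–Stein inequality, summed over the disjoint intervals $I$, therefore gives $\mathbb EV_i^2\le2n$.

Let $d_j=\mathbb ED(2jN)$. A second use of Cauchy–Schwarz yields
$$d_j^2\le4n\Lambda^2(d_j-d_{j+1}+1).$$
Put $A=8n\Lambda^2$. While $d_j^2\ge A$, we get $d_{j+1}\le d_j-d_j^2/A$, and so $1/d_{j+1}\ge1/d_j+1/A$. Since $d_j$ is non-increasing, $d_j\le\max(\sqrt A,A/j)$. Finally, $D(kN)$ has differences bounded by $2$ in each of $n$ independent variables. By McDiarmid's inequality, w.o.p. it exceeds its mean by at most $\sqrt n\log N$. ∎

### E. Proof of Theorem 1(c)

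On $(\star)$, any $2N$ consecutive epochs of the second stage repair an error if one remains. So for every $p$, w.h.p. the greedy descent ends at $W^*$ and $K\le3N^2$. The lower bound on $K/N^2$ follows from the plateau, since the sequence $t=o(N^2)$ is arbitrary.

By symmetry let $p<1/2$, and put $\alpha=1-2p$. The estimates below hold w.h.p. We have $S(0)=\alpha N/2+o(N)$. The first stage switches off the weights in the order of their labels, up to displacements of $2H$. By the law of large numbers, $t_0=\alpha N+o(N)$. At that time $e_u=-W_u^*$ on all but $o(N)$ labels of the arc $I=[1,\alpha N]$. So $I$ holds $p\alpha N+o(N)$ negative errors and $o(N)$ positive ones.

Let $D^-$ count the negative errors. After $t_0$ we have $D=2D^-+O(1)$, so it suffices to show that $D^-(t)/N\to p\alpha$. Fix a small $\delta>0$.

*Lower bound.* Since $t=o(N^2)$, Lemma 4 shows that each weight has probability $o(1)$ of being visited, up to time $t$, at a phase farther than $\delta N$ from its label. So only $o(N)$ weights are visited in this way.

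The epochs of $(t_0,t]$ with phase in $I$ form $o(N)$ intervals. By (5), the net charge repaired at these epochs is $o(N)$. The set of weights repaired at these epochs differs from the set of weights of $I$ repaired in $(t_0,t]$ by at most $4\delta N+o(N)$ elements. Hence
$$D^-(t)\ge-e(t)[I]\ge(p\alpha-4\delta-o(1))N .$$

*Upper bound.* Let $J=[(\alpha+\delta)N,N]$. Obtain $\hat e(0)$ from $e(0)\mathbf 1_J$ by keeping each positive charge independently with probability $p/(1-p)$ and setting the other positive charges to zero. On $J$, each sign now has probability $p/2$. Run the carrier dynamics from $(\hat e(0),0)$.

No weight of $J$ is visited up to $t_0$, so $\hat e(t_0)\le e(t_0)$ on $J$. Apply Lemma 5 to the pair $(\hat e,e)$, with $s=t_0$ on this event and $s=\infty$ otherwise, and apply Lemma 6 to $\hat e$. At time $t'=\lfloor\log^3N\rfloor N$, the number of negative errors of $e$ in $J^-$ is at most
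$$\sum_u|\hat e_u(t')|+\sum_{u\in J^-}(\hat e_u(t')-e_u(t'))_+=O(N/\log N).$$
No error is created after $t_0$. Therefore $D^-(t)\le D^-(t')\le(p\alpha+\delta+o(1))N$. Letting $\delta\to0$ completes the proof. ∎

### F. Proof of Theorem 1(b)

The initial charges are now i.i.d. and symmetric, with variance $1/2$. Put
$$h(x)=\sum_{u\le x}e_u(0)\quad(0\le x\le N),\qquad\Omega=\max h-\min h,\qquad\rho=N^{2/5}\log^2N .$$
We show that w.h.p.
$$K=\frac N{2m}\big(\Omega+O(\rho)\big).\tag{6}$$
Since $\rho=o(\sqrt N)$, Donsker's theorem then gives (b). Let $k_0=\lceil N^{2/5}\rceil$ and $t_1=k_0N$. Call an arc *short* if its length is at most $30\ell$.

**Step 1: early sweeps thin out the errors and preserve the charges of arcs.** For an arc $J$, let $e^J$ be the carrier dynamics started at time $0$ from $(e(0)\mathbf 1_J,0)$. Write $\tilde e$ when $J$ is the whole circle. We claim that w.o.p., for all arcs $J$ and all short arcs $I$,
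$$\sum_{u\in I}|e^J_u(t_1)|=O(\rho),\qquad\tilde e(t_1)[J]=e(0)[J]+O(\rho).\tag{7}$$

For the first bound, let $I^+$ extend $I$ by $4\ell$ at each end. Compare $e^J$ with the copy started from $e(0)\mathbf 1_{J\cap I^+}$. By Lemma 5, used in both directions, the two differ by $O(k_0)$ in $\ell^1(I)$ at time $t_1$. By Lemma 6 with $n=O(\ell)$, the second copy has $O(\rho)$ errors.

For the second bound, conservation shows that $e^J(t_1)$ has total charge $e(0)[J]+O(1)$. By Lemma 5, it is within $O(k_0)$ in $\ell^1$ of $\tilde e(t_1)$ on $J^-$, and of zero on $(J^c)^-$. The remaining labels are covered by two short arcs, where the first bound applies to both $e^J$ and $\tilde e$. This proves (7). It also follows from (7) that $h$ varies by $O(\rho)$ on short intervals.

**Step 2: the effect of the first stage.** By symmetry assume $S(0)\ge0$. W.h.p. $\Omega\le\sqrt N\log N$ and $t_0\le\ell$. A weight visited up to $t_0$ has
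$$e_u(t_0)=-W_u^*\le\min(0,e_u(0))\le\tilde e_u(t_0),$$
and the two configurations agree at all other weights. The load $-S(t_0)$ equals $-m$ if $t_0>0$, and is at most $0$ if $t_0=0$. In both cases it is at most the load of $\tilde e$.

By monotonicity, $f:=e(t_1)$ equals $\tilde e(t_1)-\psi$ with $\psi\ge0$. By conservation, $\psi$ has mass $S(0)+O(1)$. At time $t_0$ the two copies agree outside $[-2\ell,2\ell]$. So by Lemma 5, all but $O(\rho)$ of the mass of $\psi$ lies in $I_0=[-6\ell,6\ell]$. Combining this with (7) and $S(0)\le\Omega$ gives two facts.

**(F1)** On a short arc, $f$ has $O(\rho)$ positive errors and at most $\Omega+O(\rho)$ errors in all. It has $O(\rho)$ errors in all if the arc avoids $I_0$.

**(F2)** Every arc $J$ has $f[J]\le\Omega+O(\rho)$. Some arc with both endpoints in $[8\ell,N-8\ell]$ has $f[J]\ge\Omega-O(\rho)$.

To check (F2), take $x,y\in(6\ell,N-6\ell)$. The arc running from $x$ to $y$ has charge $h(y)-h(x)+O(\rho)$ under $f$. This remains true when the arc passes through $0$, because the additional term $S(0)$ is then cancelled by $\psi$. Any arc can be brought to this form, or emptied, by removing a short arc at each end. By (F1), this lowers its charge by at most $O(\rho)$, which gives the upper bound. The lower bound holds because $h$ varies by $O(\rho)$ on short intervals.

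The remaining two steps are deterministic, given $(\star)$, (4), (F1) and (F2).

**Step 3: lower bound.** Suppose $K\le kN\le t_*$, and take the arc $J$ from the second part of (F2). All errors of $f$ are repaired by time $kN$. By (5), the net charge repaired after $t_1$ at phases in $J$ is at most $2m(k+1)$. By (4), it differs from $f[J]$ only through errors within $\ell$ of the endpoints of $J$. By (F1), there are $O(\rho)$ of these. Hence $2mk\ge\Omega-O(\rho)$.

**Step 4: upper bound.** Suppose $K>(k+2)N$, where $k\ge k_0$ and $(k+2)N\le t_*$. Errors of both signs are present at time $kN$. Otherwise all errors would have the sign of $S$, and each would be repaired at its next visit.

Among the errors at time $kN$, choose a negative one $u$ and a positive one $v$, with $u<v<u+N$ and no error between them. Every visit to $u$ in $(t_1,kN]$ was rejected, and so found $C=-m$. Likewise every visit to $v$ found $C=m$.

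First suppose that $u$ and $v$ are within $2\ell$ of each other on the circle. By (4), for $k-k_0-O(1)$ values of $j$, both are visited in $(t_1,kN]$ within $3\ell$ of time $u+jN$. Between these two visits at least $2m$ errors are repaired, all with labels within $4\ell$ of $u$. By (F1),
$$2m(k-k_0)\le\Omega+O(\rho).\tag{8}$$

Otherwise, let $s_j$ and $s'_j$ be the visits to $u$ and $v$ within $\ell$ of $u+jN$ and $v+jN$. Then $s_j<s'_j<s_{j+1}$. Let $\mathcal R$ be the set of errors repaired during $\bigcup_j(s_j,s'_j]\cap(t_1,kN]$. Each complete interval repairs a net charge of exactly $2m$, and at most two intervals are truncated. So
$$f[\mathcal R]\ge2m(k-k_0)-O(1).$$
By (4), $\mathcal R$ lies in $[u-2\ell,v+2\ell]$. It also contains every error of $f$ in the possibly empty arc $J=(u+2\ell,v-2\ell)$: none of these errors survives to time $kN$, and they are visited only during the intervals $(s_j,s'_j]$. By (F1) and (F2),
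$$f[\mathcal R]\le f[J]+O(\rho)\le\Omega+O(\rho).$$
So (8) holds in this case too.

Since $k_0=O(\rho)$ and $N(\Omega+\rho)=o(t_*)$, Steps 3 and 4 prove (6). ∎

## References

1. L. Andreoli, S. Chrétien, X. Porte, D. Brunner. Convergence and scaling of Boolean-weight optimization for hardware reservoirs. arXiv:2305.07908 (2023).
2. L. Andreoli, X. Porte, S. Chrétien, M. Jacquot, L. Larger, D. Brunner. Boolean learning under noise-perturbations in hardware neural networks. arXiv:2003.12319 (2020).
3. J. Bueno, S. Maktoobi, L. Froehly, I. Fischer, M. Jacquot, L. Larger, D. Brunner. Reinforcement learning in a large-scale photonic recurrent neural network. *Optica* 5, 756–760 (2018).
4. X. Porte, L. Andreoli, M. Jacquot, L. Larger, D. Brunner. Reservoir-size dependent learning in analogue neural networks. arXiv:1908.08021 (2019).
5. R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130 (2016).
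6. C.-P. Lee, S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. arXiv:1607.08320 (2016).
7. X. Li, R. Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654 (2026).
8. D. Papailiopoulos. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405 (2026).
9. D. Takahashi, J. Matsukidaira. Box and ball system with a carrier and ultradiscrete modified KdV equation. *J. Phys. A* 30, L733–L739 (1997).
10. D. A. Croydon, T. Kato, M. Sasada, S. Tsujimoto. Dynamics of the box-ball system with random initial conditions via Pitman's transformation. arXiv:1806.02147 (2018).
11. M. G. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 385–390 (1980).
12. T. M. Liggett. *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer (1999).
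13. R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *Proc. 38th FOCS*, 223–231 (1997).
14. S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7, 745–789 (1979).
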